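\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}

\title{When does input-to-state stability imply\\ integral input-to-state stability for hybrid systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
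\maketitle

\begin{abstract}
We ask whether input-to-state stability (ISS) implies integral ISS (iISS) for hybrid systems that satisfy the usual regularity conditions but no convexity condition with respect to the input. In general it does not, even without jumps. There is a time-invariant differential equation in $\R^3$, with a locally H\"older right-hand side and unique solutions, which is exponentially ISS with linear gain and is not iISS for any gain. We then obtain three sharp thresholds. The implication holds for all scalar hybrid systems and for all planar ones with an unconstrained single-valued flow, and neither dimension can be raised. In each dimension $n\geq3$, it holds for all differential equations with a given concave modulus of continuity in the state if and only if the modulus satisfies Osgood's condition. For input-affine flows with input-independent flow sets, it holds in all dimensions if and only if the input set is bounded or convex.
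\end{abstract}

\section{Introduction}

Many control systems alternate between continuous motion and instantaneous updates. The framework of \cite{GST} describes them by a differential inclusion and a difference inclusion, each active on a closed set. It asks for no Lipschitz continuity, so it also contains every differential equation with a continuous right-hand side.

The effect of disturbances on such systems is commonly measured by \emph{input-to-state stability} (ISS) \cite{S89}, which bounds the state by the amplitude of the input, or by \emph{integral input-to-state stability} (iISS) \cite{S98}, which bounds it by an energy $\int\gamma(|u|)$. Since the gain $\gamma$ may be chosen freely, iISS is regarded as the weaker property. Indeed, ISS implies iISS for locally Lipschitz differential equations \cite{S98}, for discrete-time systems \cite{A99} and for switched systems \cite{MG01}. Haimovich and Mancilla-Aguilar proved the implication for time-varying and impulsive systems whose flows are locally Lipschitz, under bounds that are uniform in time \cite{HM19,HM20}. They also showed that it can fail for time-varying systems without such uniformity \cite{HM19}. It was recently established for linear systems on Banach spaces with $L^\infty$ inputs \cite{APS26}.

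For hybrid systems the implication is known when the velocities generated by the inputs in each ball $|u|\leq M$ form a convex set. In that case ISS yields a smooth Lyapunov function \cite{CT09}, and such a function yields iISS \cite{NKG17}. Cai and Teel \cite{CT09} showed that without convexity the smooth ISS Lyapunov function may not exist. This breaks the proof but does not decide the implication. Later, Liu and Russo \cite{LR} proved, without assuming this convexity, that iISS is equivalent to \emph{0-input uniform global asymptotic stability} (0-UGAS) together with the \emph{uniform bounded energy bounded state} (UBEBS) property. Since ISS trivially gives 0-UGAS, their theorem leads to a question about boundedness alone: in their class of systems, is every ISS system UBEBS?

This work shows that the answer is no, and determines how it depends on the dimension, on the regularity of the flow and on the input set. To our knowledge, no finite-dimensional time-invariant system in this class was previously known to be ISS and not iISS. Our main counterexample is an ordinary differential equation with unique solutions, whose right-hand side is locally Lipschitz outside two lines. It also shows that the converse ISS Lyapunov theorem of \cite{SW95} does not extend to H\"older vector fields. Our positive results use no Lyapunov functions. They rest on the fact that a 0-UGAS system is UBEBS whenever its convexifications over bounded input sets have uniformly bounded solutions.

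Section~\ref{sec:prelim} fixes the setting and states the main results. The sufficient condition for UBEBS is proven in Section~\ref{sec:ubebs} and verified for several classes of ISS systems in Section~\ref{sec:relax}. The counterexamples are built in Section~\ref{sec:counter}. Section~\ref{sec:proof} assembles the proofs, and Section~\ref{sec:concl} closes with a short discussion.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\N=\{0,1,\dots\}$, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The classes $\cK$, $\cK_\infty$ and $\KL$ are the usual ones. For $S\subset\R^n$, $\co S$ is its convex hull and $\cone S:=\{0\}\cup\{\lambda v:\lambda>0,\ v\in S\}$; this cone need not be convex.

A \emph{modulus} is a continuous concave function $\mu:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is nondecreasing, subadditive and locally Lipschitz on $(0,\infty)$. It is \emph{Osgood} if $\int_0^1\mathrm ds/\mu(s)=\infty$. Moduli equal near $0$ to $s$ or $s\log(1/s)$ are Osgood. Those equal near $0$ to $s\log^2(1/s)$ or to $s^\theta$, $0<\theta<1$, are not.

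\subsection{Hybrid systems}

We consider, with $x\in\cX\subset\R^n$ and $u\in\cU\subset\R^m$,
\[
\cH:\qquad \dot x\in\cF(x,u),\ \ (x,u)\in\cC;\qquad\quad x^+\in\cG(x,u),\ \ (x,u)\in\cD .
\]
Throughout, $0\in\cU$ and the \emph{Standing Assumptions} of \cite{LR} hold:
\begin{itemize}
\item[A1] $\cX$ is open, $\cU$ is closed, and $\cC,\cD$ are closed relative to $\cX\times\cU$.
\item[A2] $\cF$ is locally bounded, has a closed graph in $\cC\times\R^n$, and has nonempty convex values.
\item[A3] $\cG$ is locally bounded, has a closed graph in $\cD\times\R^n$, and has nonempty values contained in $\cX$.
\end{itemize}
We call $\cH$ a \emph{differential equation} if $\cC=\cX\times\cU$, $\cD=\emptyset$ and $\cF=\{f\}$ with $f$ continuous. It \emph{has modulus $\mu$} if for each compact $K\subset\cX$ and each $M$ there is $c$ such that $|f(x,u)-f(x',u)|\leq c\,\mu(|x-x'|)$ whenever $x,x'\in K$ and $|u|\leq M$.

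A \emph{solution pair} $(x,u)$ is defined on a hybrid time domain \cite{GST}. On each flow interval, $x$ is locally absolutely continuous, $u$ is measurable and locally essentially bounded, and the flow conditions hold almost everywhere. The jump conditions hold at each point of $\Gamma$, the set of times $(t,j)$ such that both $(t,j)$ and $(t,j+1)$ are in the domain. Solutions need not be maximal, and a single point counts as a solution. A \emph{flow} is a solution without jumps. We write $|u|\leq M$ if this holds almost everywhere during flows and at every jump. For $\gamma\in\cK$, let
\[
\|u\|^\gamma_{(t,j)}:=\int_0^t\gamma(|u|)\dd s+\sum_{(t',j')\in\Gamma,\ j'<j}\gamma(|u(t',j')|),
\]
where the integral runs over the flow intervals.

A solution is \emph{compact} if its domain is. If its last time is $(t,j)$, its \emph{length} is $t+j$ and its \emph{$\gamma$-energy} is $\|u\|^\gamma_{(t,j)}$. A \emph{piece} of a solution is its restriction between two hybrid times, shifted to start at $(0,0)$. Length and energy are additive over consecutive pieces.

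For $M\geq0$, let $\cU_M:=\{u\in\cU:|u|\leq M\}$ and
\[
\cF_M(x):=\bigcup_{u\in\cU_M,\ (x,u)\in\cC}\cF(x,u),\qquad
\cG_M(x):=\bigcup_{u\in\cU_M,\ (x,u)\in\cD}\cG(x,u).
\]
These maps may have empty values. They have closed graphs jointly in $(M,x)$ and send compact sets to compact sets. The \emph{relaxed system} is
\[
\widehat\cH_M:\qquad \dot x\in\co\cF_M(x),\qquad x^+\in\cG_M(x).
\]
By A2, $\widehat\cH_0$ is just $\cH$ with zero input.

\subsection{Stability definitions}

Fix a nonempty compact set $\cA\subset\cX$ and a proper indicator $\omega$ for it. Thus $\omega:\cX\to[0,\infty)$ is continuous, vanishes exactly on $\cA$, and has compact sublevel sets $\B_R:=\{x\in\cX:\omega(x)\leq R\}$. We write $x_0=x(0,0)$. Each estimate below is required for all solution pairs and all times in their domains. Using $\KL$ functions of $t+j$ is equivalent to using $\mathcal{KLL}$ functions \cite{LR}.

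\begin{defn}
$\cH$ is \emph{ISS} if there are $\beta\in\KL$ and $\kappa\in\cK_\infty$ such that, for all $M\geq0$,
\begin{equation}\label{eq:iss}
|u|\leq M\quad\Longrightarrow\quad\omega(x(t,j))\leq\beta(\omega(x_0),t+j)+\kappa(M).
\end{equation}
It is \emph{0-UGAS} if this holds for $M=0$.
\end{defn}

\begin{defn}
$\cH$ is \emph{iISS} if there are $\beta\in\KL$, $\chi\in\cK_\infty$ and $\gamma\in\cK$ such that
\begin{equation}\label{eq:iiss}
\omega(x(t,j))\leq\beta(\omega(x_0),t+j)+\chi(\|u\|^\gamma_{(t,j)}).
\end{equation}
It is \emph{UBEBS} if there are $\alpha_1,\alpha_2\in\cK_\infty$, $\gamma\in\cK$ and $c>0$ such that
\[
\alpha_1(\omega(x(t,j)))\leq\alpha_2(\omega(x_0))+\|u\|^\gamma_{(t,j)}+c .
\]
\end{defn}

\begin{defn}
$\cH$ \emph{diverges with finite energy} if there is a state $x_0$ such that, for every $\gamma\in\cK$, some solution pair from $x_0$ has $\sup_{(t,j)}\|u\|^\gamma_{(t,j)}<\infty$ and $\sup_{(t,j)}\omega(x(t,j))=\infty$.
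\end{defn}

Such a system is neither UBEBS nor iISS. It is not even practically iISS in the sense of \cite{LR}, where a constant is added to the right-hand side of \eqref{eq:iiss}. Our main results are the following.

\begin{thm}\label{thm:pos}
Let $\cH$ satisfy the Standing Assumptions and be ISS. Then $\cH$ is iISS in each of these cases:
\begin{enumerate}
\item[1)] $n=1$.
\item[2)] $n=2$, $\cC=\cX\times\cU$ and $\cF$ is single-valued.
\item[3)] $\cH$ is a differential equation with an Osgood modulus.
\item[4)] $\cU$ is bounded, or for every $M$ there is $M'\geq M$ such that
\begin{equation}\label{eq:dir}
\co\cF_M(x)\subset\cone\cF_{M'}(x)\qquad\forall x\in\cX .
\end{equation}
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:neg}
Each class below contains a system, with $\cX=\R^n$ and $\omega(x)=|x|$, which satisfies the Standing Assumptions, is ISS, and diverges with finite energy.
\begin{enumerate}
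\item[1)] Differential equations with $n=3$, $\cU=\R$ and any prescribed non-Osgood modulus. The example has unique solutions, forward and backward in time, for every input. For some constant $c$ it satisfies $|f(x,u)|\leq c(|x|+|u|)$ and
\begin{equation}\label{eq:exp}
|x(t)|\leq c\big(e^{-t}|x(0)|+\|u\|_\infty\big).
\end{equation}
\item[2)] Hybrid systems with $n=3$, $\cU=\R$, $\cC=\R^3\times\R$, a polynomial flow map and an affine jump map.
\item[3)] Hybrid systems with $n=m+1$, flow map $(1,u)$ and $\cC=\cC_0\times\cU$, for any prescribed closed, unbounded, nonconvex set $\cU\subset\R^m$ containing $0$.
\end{enumerate}
\end{thm}

Together, the two theorems give exact thresholds.

\begin{cor}\label{cor}
Under the Standing Assumptions, ISS implies iISS
\begin{enumerate}
\item[a)] for all systems of dimension $n$ if and only if $n=1$, and for all those with $\cC=\cX\times\cU$ and single-valued $\cF$ if and only if $n\leq2$;
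\item[b)] for all differential equations of a given dimension $n\geq3$ with modulus $\mu$ if and only if $\mu$ is Osgood;
\item[c)] for all systems, of all dimensions, with a given input set $\cU$, flow map $f_0(x)+f_1(x)u$ and flow set $\cC_0\times\cU$ if and only if $\cU$ is bounded or convex.
\end{enumerate}
\end{cor}

Condition \eqref{eq:dir} is weaker than convexity of $\cF_M(x)$, since it concerns only the directions of the velocities and allows a larger input bound. Cases 2) and 3) of Theorem~\ref{thm:pos} do not require even this.

\section{A sufficient condition for UBEBS}\label{sec:ubebs}

We call $\cH$ \emph{relaxed-bounded} if for all $M,R\geq0$ there is $\varrho_M(R)\geq R$ such that every solution of $\widehat\cH_M$ from $\B_R$ stays in $\B_{\varrho_M(R)}$. This section shows that a 0-UGAS and relaxed-bounded system is iISS.

\subsection{Limits of solutions}

The first lemma is the standard compactness argument for hybrid inclusions (cf.\ \cite{GST}), modified to allow large inputs on small sets of times.

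\begin{lem}\label{lem:comp}
Let $M_i\to M$. Let $(x_i,u_i)$ be compact solution pairs in $\B_R$, of length at most $T$, with $|u_i|\leq M_i$ at jumps and
\[
\int_{\{|u_i|>M_i\}}(1+|\dot x_i|)\dd t\to0 .
\]
Then, along a subsequence, their initial points, end points and lengths converge to those of a compact solution of $\widehat\cH_M$.
\end{lem}

\begin{proof}
Passing to a subsequence, we may assume that the number of jumps is constant, and that the duration and the initial state of each flow interval converge. Fix one flow interval, shift it to $[0,\tau_i]$ with $\tau_i\to\tau$, and extend $x_i$ to $[0,T]$ by a constant. Let $Z_i\subset[0,\tau_i]$ be the set where $|u_i|>M_i$. Put $v_i=0$ on $Z_i$ and $v_i=\dot x_i$ elsewhere.

The $v_i$ are uniformly bounded. Along a further subsequence, $v_i\rightharpoonup v$ in $L^2$ and the measures of the $Z_i$ are summable. Since $\|\dot x_i-v_i\|_{L^1}\to0$, the $x_i$ converge uniformly to an arc $x$ with $\dot x=v$. For almost every $t<\tau$ we have $v_i(t)\in\cF_{M_i}(x_i(t))$ for all large $i$, so all cluster points of $v_i(t)$ lie in the compact set $\cF_M(x(t))$. Mazur's lemma gives $v(t)\in\co\cF_M(x(t))$ almost everywhere. Finally, the closed graph of $(M,x)\mapsto\cG_M(x)$ shows that consecutive limit arcs are joined by jumps of $\widehat\cH_M$.
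\end{proof}

Fix $\gamma_0\in\cK_\infty$ such that $|v|\leq\gamma_0(s)$ whenever $s\geq1$, $x\in\B_s$ and $v\in\cF_s(x)$. For all $R,\epsilon>0$ there is then $c(R,\epsilon)>0$ with
\begin{equation}\label{eq:growth}
1+|v|\leq c(R,\epsilon)\,\gamma_0(|u|)\qquad\text{if } x\in\B_R,\ |u|\geq\epsilon,\ (x,u)\in\cC,\ v\in\cF(x,u).
\end{equation}
Indeed, $|v|\leq\gamma_0(|u|)$ when $|u|\geq\max\{R,1\}$, $v$ is bounded otherwise, and $\gamma_0(|u|)\geq\gamma_0(\epsilon)$.

\begin{lem}\label{lem:small}
Let $\cH$ be 0-UGAS with function $\beta$.
\begin{enumerate}
\item[a)] For all $R,T,\epsilon>0$ there is $\eta>0$ such that every compact solution pair in $\B_R$ with length at most $T$ and $\gamma_0$-energy at most $\eta$ satisfies $\omega(x(t,j))\leq\beta(\omega(x_0),t+j)+\epsilon$ at its last time $(t,j)$.
\item[b)] For all $R,E,\epsilon>0$ there is $T>0$ such that every compact solution pair in $\B_R$ with length at least $T$ and $\gamma_0$-energy at most $E$ meets $\B_\epsilon$.
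\end{enumerate}
\end{lem}

\begin{proof}
If a) fails, choose violating pairs with energies at most $\min\{\gamma_0(1/i),\,1/(i\,c(R,1/i))\}$. By \eqref{eq:growth}, Lemma~\ref{lem:comp} applies with $M_i=1/i$. It yields a zero-input solution that violates the 0-UGAS estimate.

For b), take $T_0>0$ with $\beta(R,T_0)\leq\epsilon/2$. Let $\eta$ be given by a) for $(R,T_0+1,\epsilon/2)$, and let $N>E/\eta$ be an integer. A pair of length at least $T:=N(T_0+1)$ contains $N$ consecutive pieces with lengths in $[T_0,T_0+1]$. One of them has energy at most $\eta$, and it ends in $\B_\epsilon$.
\end{proof}

\subsection{Construction of the gain}

For locally Lipschitz differential equations, the passage from estimates for bounded inputs to a single integral gain goes back to the semiglobal characterization of iISS in \cite{ASW00}. In the present setting, the bounds must be imposed on the relaxed systems.

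\begin{lem}\label{lem:ubebs}
If $\cH$ is 0-UGAS and relaxed-bounded, then it is UBEBS.
\end{lem}

\begin{proof}
Define $R_1=2$, $R_k'=\varrho_k(R_k)+1$ and $R_{k+1}=\varrho_k(R_k')+1$. A \emph{$k$-crossing} is a compact solution pair which has $|u|\leq k$ at jumps, starts in $\B_{R_k'}$, ends at a point with $\omega\geq R_{k+1}$, and satisfies $R_k\leq\omega\leq R_{k+1}'$ throughout.

By Lemma~\ref{lem:small}\,b) with $\epsilon=1$, the $k$-crossings of $\gamma_0$-energy at most $1$ have bounded lengths. There is $\delta_k>0$ such that each of them satisfies
\[
\int_{\{|u|>k\}}\gamma_0(|u|)\dd t\geq\delta_k .
\]
Otherwise, \eqref{eq:growth} and Lemma~\ref{lem:comp} would give a solution of $\widehat\cH_k$ from $\B_{R_k'}$ to $\{\omega\geq R_{k+1}\}$, contrary to the definition of $R_{k+1}$. Choose a continuous nondecreasing $h\geq1$ with $h(k)\geq1/\delta_k$ for all $k$, and set $\gamma:=h\gamma_0\in\cK_\infty$. Then every $k$-crossing has $\gamma$-energy at least $1$.

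We claim that the nondecreasing function
\begin{equation}\label{eq:Psi}
\Psi(s):=\sup\big\{\omega(x(t,j)):\ \omega(x_0)+\|u\|^\gamma_{(t,j)}\leq s\big\}
\end{equation}
is finite, the supremum being over all solution pairs and times. Fix $s$, and take $k_0$ with $R_{k_0}>s$ and $\gamma(k_0)\geq s$. Consider a compact pair with $\omega(x_0)\leq s$ and $\gamma$-energy at most $s$. Its inputs at jumps are bounded by $k_0$.

For $k\geq k_0$, let $\theta_k$ be the first hybrid time at which $\omega\geq R_k$, if there is one. At $\theta_k$, either $\omega=R_k$ or the state has just jumped from $\B_{R_k}$. Hence $\omega\leq R_k'$ up to and including $\theta_k$. If $\theta_{k+1}$ exists, let $\theta_k'$ be the last time before it at which $\omega\leq R_k'$. Then $\theta_k\leq\theta_k'<\theta_{k+1}$. At $\theta_k'$, either $\omega=R_k'$ or the state is about to jump out of $\B_{R_k'}$, and in both cases $\omega\geq R_k$. The piece from $\theta_k'$ to $\theta_{k+1}$ is therefore a $k$-crossing. These pieces do not overlap, so there are at most $s$ of them. Thus $\Psi(s)\leq R_{k_0+N}$ for any integer $N>s$.

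Now take $\sigma\in\cK_\infty$ with $\Psi(s)\leq\sigma(s+1)$ for all $s$. Then $\sigma^{-1}(\omega(x(t,j)))\leq\omega(x_0)+\|u\|^\gamma_{(t,j)}+1$.
\end{proof}

The next statement is due to Liu and Russo \cite[Theorem 1]{LR}. Their proof adapts lemmas from \cite{NKG17}, where convexity in the input is assumed. Because that assumption is the point at issue here, we include a short proof from Lemma~\ref{lem:small}.

\begin{lem}\label{lem:LR}
If $\cH$ is 0-UGAS and UBEBS, then it is iISS.
\end{lem}

\begin{proof}
Enlarge the UBEBS gain so that $\gamma\geq\gamma_0$. The function $\Psi$ in \eqref{eq:Psi} is finite. Given $\epsilon>0$, choose $\delta\in(0,1]$ with $\beta(\delta,0)+\delta\leq\epsilon$, and $T>0$ with $\beta(\delta,T)\leq\delta/2$. Let $\eta$ be given by Lemma~\ref{lem:small}\,a) for $(\Psi(1)+1,T+1,\delta/2)$. Take a compact pair for which $\omega(x_0)$ plus the energy is at most $\min\{\delta,\eta\}$. Cut it into pieces with lengths in $[T,T+1]$ and a last piece of length at most $T+1$. By induction each piece starts in $\B_\delta$, and so the last one ends in $\B_\epsilon$. Hence $\Psi(s)\to0$ as $s\to0$, and $\Psi\leq\sigma$ for some $\sigma\in\cK_\infty$.

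Put $\chi(s):=\sigma(2s)$ and, with $\sup\emptyset=0$,
\[
\varphi(r,\tau):=\sup\Big\{\big(\omega(x(t,j))-\chi(\|u\|^\gamma_{(t,j)})\big)_+:\ \omega(x_0)\leq r,\ t+j\geq\tau\Big\}.
\]
Since $\sigma(r+E)\leq\max\{\chi(r),\chi(E)\}$, we have $\varphi(r,\tau)\leq\chi(r)$, and only pairs of energy $E\leq r$ contribute. These stay in $\B_{\chi(r)}$ up to $(t,j)$. For large $\tau$ they meet $\B_\epsilon$, by Lemma~\ref{lem:small}\,b), and then $\omega(x(t,j))\leq\sigma(\epsilon+E)\leq\chi(\epsilon)+\chi(E)$. So $\varphi(r,\tau)\to0$ as $\tau\to\infty$. Being monotone in each variable, $\varphi$ is majorized by the $\KL$ function
\[
(r,\tau)\mapsto re^{-\tau}+\int_1^2\!\!\int_{\tau-1}^{\tau}\varphi(\theta r,s_+)\dd s\dd\theta ,
\]
which gives \eqref{eq:iiss}.
\end{proof}

\section{Boundedness of the relaxed systems}\label{sec:relax}

In this section $\cH$ satisfies \eqref{eq:iss}, and we look for conditions under which the relaxed systems inherit its boundedness. Let $\Omega_M:=\{x\in\cX:\omega(x)>\kappa(M)\}$. For $x\in\Omega_M$ we have $0\notin\cF_M(x)$, since a constant solution would otherwise violate \eqref{eq:iss}.

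\subsection{Exact realization of relaxed flows}

Approximating a relaxed flow is not enough when there are jumps, because the approximation may miss the jump set. The next two lemmas reproduce its end point exactly.

\begin{lem}\label{lem:time}
Let $\xi:[0,T]\to\Omega_M$ be Lipschitz, with $\dot\xi\in\cone\cF_M(\xi)$ almost everywhere. Then some flow of $\cH$ with $|u|\leq M$ joins $\xi(0)$ to $\xi(T)$.
\end{lem}

\begin{proof}
Reparametrize $\xi$ by arc length $s$. The inclusion still holds almost everywhere, because the arc length function maps null sets, and the set where its derivative vanishes, to null sets. So for almost every $s$ there is $(u,\lambda)\in\cU_M\times(0,\infty)$ with $(\xi(s),u)\in\cC$ and $\lambda\xi'(s)\in\cF(\xi(s),u)$. For a Borel representative of $\xi'$, these conditions define a Borel set of triples $(s,u,\lambda)$. By the measurable selection theorem, $u(s)$ and $\lambda(s)$ can be chosen Lebesgue measurable.

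The set $\bigcup_s\cF_M(\xi(s))$ is compact and does not contain $0$. Since $|\xi'|=1$, the function $\lambda$ lies between two positive constants. The time change $t(s)=\int_0^s\mathrm ds'/\lambda(s')$ is thus bi-Lipschitz, and it turns $(\xi,u)$ into the required flow.
\end{proof}

\begin{lem}\label{lem:plane}
Let $n=2$, $\cC=\cX\times\cU$ and $\cF=\{f\}$. If $x:[0,T]\to\Omega_M$ is a flow of $\widehat\cH_M$, then some flow of $\cH$ with $|u|\leq M$ joins $x(0)$ to $x(T)$.
\end{lem}

\begin{proof}
By A2, $f$ is continuous. Let $K\subset\Omega_M$ be a compact neighborhood of $x([0,T])$. Let $Z$ be the set of $t\in(0,T)$ at which $\dot x(t)$ exists and belongs to $\co\cF_M(x(t))\setminus\cone\cF_M(x(t))$.

Fix $t\in Z$, and put $p=x(t)$ and $v=\dot x(t)\neq0$. The largest multiple of $v$ in $\co\cF_M(p)$ is a boundary point of this planar set. It is therefore a convex combination of two points $v_1=f(p,u_1)$ and $v_2=f(p,u_2)$, with $u_1,u_2\in\cU_M$. Hence
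\[
v=\lambda_1v_1+\lambda_2v_2,\qquad\lambda_1,\lambda_2\geq0,\quad\lambda_1+\lambda_2\leq1 .
\]
As $v\notin\cone\cF_M(p)$, both coefficients are positive and $v_1,v_2$ are linearly independent.

For small $h>0$, Peano's theorem gives a forward solution $\phi_1:[0,2h]\to K$ from $p$ with input $u_1$, and a backward solution $\phi_2:[-2h,0]\to K$ from $x(t+h)$ with input $u_2$. Uniformly for $s_1,s_2\in[0,2h]$,
\[
\Delta(s_1,s_2):=\phi_1(s_1)-\phi_2(-s_2)=(s_1-h\lambda_1)v_1+(s_2-h\lambda_2)v_2+o(h).
\]
The continuous map $(s_1,s_2)\mapsto(s_1,s_2)-[v_1\ v_2]^{-1}\Delta(s_1,s_2)$ thus equals $(h\lambda_1,h\lambda_2)+o(h)$. For all small $h$ it maps $[0,2h\lambda_1]\times[0,2h\lambda_2]$ into itself, so $\Delta$ has a zero there by Brouwer's theorem. Consequently, for all small $h$, a flow of $\cH$ in $K$ with $|u|\leq M$ joins $x(t)$ to $x(t+h)$ in time at most $2h$.

These intervals $[t,t+h]$ form a Vitali cover of $Z$. Choose countably many disjoint ones that cover $Z$ up to a null set. On each of them, replace $x$ by the flow just found, rescaled linearly in time to fit the interval. The curves obtained after finitely many replacements have the common Lipschitz constant $2\max_{K\times\cU_M}|f|$. They converge pointwise to a Lipschitz curve $\xi$ in $K$ with the same end points as $x$. Outside the chosen intervals $\xi=x$, so $\dot\xi=\dot x$ almost everywhere there. Hence $\dot\xi\in\cone\cF_M(\xi)$ almost everywhere on $[0,T]$, and Lemma~\ref{lem:time} applies.
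\end{proof}

\subsection{From ISS to relaxed boundedness}

\begin{lem}\label{lem:rb}
An ISS system is relaxed-bounded if for every $M$ it satisfies \eqref{eq:dir} with some $M'\geq M$, or if it falls under case 2) or 3) of Theorem~\ref{thm:pos}.
\end{lem}

\begin{proof}
Fix $M$. Suppose first that \eqref{eq:dir} holds, or that we are in case 2), where we put $M'=M$. By Lemma~\ref{lem:time} or Lemma~\ref{lem:plane}, every compact flow of $\widehat\cH_M$ in $\Omega_{M'}$ can be replaced by a flow of $\cH$ with $|u|\leq M'$ and the same end points.

It suffices to consider $R>\kappa(M')$ and a compact solution of $\widehat\cH_M$ that starts in $\B_R$ and ends outside it. After its last visit to $\B_R$, it either flows from a point with $\omega=R$ or jumps. So it has a terminal piece that lies in $\Omega_{M'}$ and starts in the compact set $\B_R\cup\cG_M(\B_R)$. Replace the finitely many flows of this piece as above and keep its jumps. The result is a solution of $\cH$ with $|u|\leq M'$, and \eqref{eq:iss} bounds its end point in terms of $M$ and $R$ only.

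In case 3) we use the classical relaxation argument (cf.\ \cite{P77}). Let $x:[0,T]\to\cX$ be a flow of $\widehat\cH_M$, and divide $[0,T]$ into $i$ equal intervals. By Aumann's theorem \cite{Au65}, a bounded measurable map with nonempty compact values in $\R^n$ has the same integral as its convex hull. With a measurable selection, this gives $u_i:[0,T]\to\cU_M$ such that $f(x,u_i)-\dot x$ has zero integral on each interval. Hence $|\int_0^t(f(x,u_i)-\dot x)\dd s|\leq\epsilon_i$ on $[0,T]$, for some positive $\epsilon_i\to0$.

Let $x_i$ be a solution from $x(0)$ with input $u_i$. By \eqref{eq:iss} it stays in $\B_R$ for $R=\beta(\omega(x(0)),0)+\kappa(M)$, and so it extends to $[0,T]$. With $c$ independent of $i$,
\[
|x_i(t)-x(t)|\leq e_i(t):=\epsilon_i+c\int_0^t\mu(|x_i-x|)\dd s .
\]
Then $\dot e_i\leq c\mu(e_i)$, so $\int_{\epsilon_i}^{e_i(T)}\mathrm ds/\mu(s)\leq cT$. The Osgood condition forces $e_i(T)\to0$. Therefore $x(T)\in\B_R$.
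\end{proof}

\section{ISS systems which are not iISS}\label{sec:counter}

The three examples share one mechanism. To escape to infinity, the state must pass a sequence of gates. Rapid switching between two fixed input values comes arbitrarily close to passing a gate, but never succeeds. Adding a pulse does succeed. The required height of the pulse tends to infinity along the sequence, which gives ISS. Its duration can be as short as we like, which defeats every gain $\gamma$.

The first two examples contain the filter $\dot y=-y+u$. Almost everywhere on $\{y=0\}$ we have $\dot y=0$, hence $u=0$. So, for every input,
\begin{equation}\label{eq:pos}
\text{the set of times at which $y=0$ and $|u|=1$ is null.}
\end{equation}
A \emph{doublet} of height $A$ and duration $p$ is the input equal to $A$ on $[0,h)$ and to $-A$ on $[h,p)$, where $2e^h=1+e^p$. It takes $y=0$ back to $y=0$, with $|y|\leq Ap$ in between. Short doublets of height $1$ thus keep $|u|=1$ and $y$ arbitrarily small. This is the classical unattained infimum of Bolza and Young \cite{Y69}. The idea of amplifying such a defect by a non-Lipschitz term comes from Pli\'s's counterexample to relaxation \cite{Pl63}.

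\subsection{A differential equation with unique solutions}

Let $\mu$ be a non-Osgood modulus, $\Phi(s):=\int_0^s\mathrm ds'/\mu(s')$ and $\Lambda:=\Phi(2)+1$. The state is $x=(r,y,z)$, and we abbreviate $w:=z-4$. Choose Lipschitz functions $d,\psi,\nu:\R\to[0,1]$ with
\[
d(z)=\begin{cases}0,&|w|\leq1,\\1,&|w|\geq2,\end{cases}\qquad
\psi(z)=\begin{cases}1,&|w|\leq2,\\0,&|w|\geq3,\end{cases}\qquad
\nu(r)=\begin{cases}1,&r\leq1/2,\\0,&r\geq3/4.\end{cases}
\]
For $k\in\N$, let $I_k:=[k,k+2^{-k-3}]$ and $J_k:=I_k+3/4$. Choose locally Lipschitz functions $a_1,a_2,b:\R\to[0,\infty)$, all vanishing for $r\leq1$, as follows.
\begin{itemize}
\item On each $I_k$, the graph of $s\mapsto a_1(e^s)$ is the isosceles triangle with base $I_k$ and area $\Lambda$. Elsewhere this function is zero.
\item $a_2(r):=a_1(e^{-3/4}r)$, which has the same description on the intervals $J_k$.
\item $0\leq b\leq1$. Moreover, $b(e^s)=1$ on each $[k+\frac13,k+\frac12]$, and $b(e^s)=0$ outside the intervals $[k+\frac14,k+\frac23]$.
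\end{itemize}
The supports of $\nu,a_1,b,a_2$ are pairwise disjoint, and $a_1(r),a_2(r)\leq16\Lambda|r|$. Put
\[
L:=\min\big\{1,\ |y|+\big||u|-1\big|\big\},\qquad S:=b(r)\min\{1,(|u|-r)_+\},
\]
and consider
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot r&=(2\psi(z)-1)\,r,\\
\dot y&=-y+u,\\
\dot z&=-\max\{d(z),\nu(r)\}\,z+\psi(z)\Big[S-a_1(r)\max\{\mu(w_+),L\}-a_2(r)\max\{\mu(w_-),L\}\Big].
\end{aligned}
\end{equation}
For $z\notin(1,7)$ this is the linear system $\dot x=-x+(0,u,0)$. Together with the bounds on $a_1,a_2$, this gives $|f(x,u)|\leq c(|x|+|u|)$, so solutions exist for all time. The map $f$ is continuous. It has modulus $\mu$, because $|\mu(s)-\mu(s')|\leq\mu(|s-s'|)$ and because $s/\mu(s)$ is bounded on bounded sets. It is locally Lipschitz in $(x,u)$ outside the two lines $\{y=0,\ z=4,\ u=\pm1\}$. By \eqref{eq:pos}, $L>0$ almost everywhere along every solution.

We use the following observation twice.
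\begin{quote}
$(*)$\quad If $|w|\leq2$ while $\log r$ runs through $I_k$, then $w<0$ at the end of this passage.
\end{quote}
Indeed, $\log r$ has unit speed there, and $\dot w\leq-a_1(r)\max\{\mu(w_+),L\}$. As long as $w>0$, we have $\frac{\mathrm d}{\mathrm dt}\Phi(w)\leq-a_1(r)$. Since $\Lambda>\Phi(2)$, we get $w\leq0$ strictly before the end. From then on, $\dot w\leq-a_1(r)L<0$ almost everywhere.

\begin{lem}\label{lem:ode}
System \eqref{eq:ode} has unique solutions in both time directions, satisfies \eqref{eq:exp}, and diverges with finite energy.
\end{lem}

\begin{proof}
\emph{Uniqueness.} It suffices to prove local uniqueness from a state with $w=0$ at some time $t_0$. Near this state $\psi=1$ and $d=0$, so $r(\cdot)$ and $y(\cdot)$ are determined. If $r(t_0)$ is outside the supports of $a_1$ and $a_2$, the equation for $z$ is locally Lipschitz. Otherwise put $v(\tau)=-w(t_0+\tau)$ for the forward problem and $v(\tau)=w(t_0-\tau)$ for the backward one. In each case, for small $\tau\geq0$ and one of the two signs,
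\[
\dot v=\alpha(\tau)\max\{\mu(v_\pm),\ell(\tau)\},\qquad v(0)=0 .
\]
Here $\alpha\geq0$, $\ell>0$ almost everywhere, and neither depends on $v$. In particular $v\geq0$.

With the sign $-$, the only solution is $\int_0^\tau\alpha\ell$. With the sign $+$, let $\tau_0$ be the largest time in the interval considered with $\int_0^{\tau_0}\alpha=0$. Every solution vanishes up to $\tau_0$ and is positive afterwards, where
\[
\tfrac{\mathrm d}{\mathrm d\tau}\Phi(v)=\alpha\max\{1,\ell/\mu(v)\}.
\]
The right-hand side is nonincreasing in $v$. For two solutions $v,\tilde v$, the function $|\Phi(v)-\Phi(\tilde v)|$ is therefore nonincreasing for $\tau>\tau_0$. It tends to $0$ as $\tau\downarrow\tau_0$, so $v=\tilde v$.

\emph{ISS.} Consider a time interval on which $S=0$ almost everywhere. There $|z|$ is nonincreasing and $z$ does not change sign. We claim that $z$ spends at most $6$ time units in $[1,7]$.

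In each of $[1,2]$ and $[6,7]$ we have $\dot z\leq-1$, which accounts for at most $2$ units in total. While $z\in[2,6]$ we have $\dot r=r$. The part of this period with $r\leq1/2$ is an initial interval on which $\dot z\leq-2$, so it lasts at most $2$ units. Afterwards $\log r>-1$ grows at unit speed. If $z$ stayed in $[2,6]$ for $2$ more units, $\log r$ would run through $[k,k+1]$ for some $k\in\N$. By $(*)$, $w<0$ from the end of $I_k$ on. During $J_k$ we would then have $\frac{\mathrm d}{\mathrm dt}\Phi(-w)\geq a_2(r)$, so that $\Phi(-w)\geq\Lambda>\Phi(2)$ at its end. This contradicts $w\geq-2$ and proves the claim.

Now let $|u|\leq M$. Clearly $|y(t)|\leq e^{-t}|y(0)|+M$. Suppose $|r(t)|>M$. Let $t_0$ be the last earlier time with $|r|\leq M$, or $t_0=0$ if there is none. Then $S=0$ almost everywhere on $[t_0,t]$, and the claim gives $|r(t)|\leq e^{12-(t-t_0)}|r(t_0)|$. So in all cases
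\[
|r(t)|\leq e^{12}\big(e^{-t}|r(0)|+M\big).
\]
If $M\leq1$, then $S=0$ almost everywhere, and the claim gives $|z(t)|\leq e^{6-t}|z(0)|$. If $M>1$, then $|z(t)|\leq\max\{e^{-t}|z(0)|,7\}\leq e^{-t}|z(0)|+7M$. This proves \eqref{eq:exp}.

\emph{Divergence.} Given $\gamma\in\cK$, choose $\delta_k\in(0,1/6]$ with $\gamma(e^{k+1})\delta_k\leq2^{-k}$. Then choose $p_k\leq\delta_k/(3\Lambda)$ such that $2^{-k-3}/p_k$ is a positive integer. Fill the time intervals $I_k$ and $J_k$ with doublets of height $1$ and duration $p_k$. On $[k+\frac13,k+\frac13+\delta_k]$ use one doublet of height $e^{k+1}$. Elsewhere let $u=0$. This input is locally bounded, and
\[
\int_0^\infty\gamma(|u|)\dd t\leq\tfrac12\gamma(1)+2 .
\]

Start from $x(0)=(1,0,4)$. Then $y=0$ between doublets, and $L\leq p_k$ on $I_k\cup J_k$. As long as $|w|\leq1$ we have $r(t)=e^t$, $d=\nu=0$ and $\psi=1$, and $w$ is constant whenever $u=0$. Suppose that $|w|\leq1$ up to time $k$ and $w(k)\in[0,1]$, as is true for $k=0$. We follow $w$ through $[k,k+1]$.
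\begin{itemize}
\item On $I_k$, $w$ is nonincreasing, and $\dot w=-a_1L$ while $-1\leq w\leq0$. Hence $w\geq-\Lambda p_k\geq-\delta_k/3$. By $(*)$, $w$ ends in $[-\delta_k/3,0)$.
\item During the high doublet $|u|-r\geq e^k(e-\sqrt e)>1$, so $\dot w=S=1$. Thus $w$ ends in $[2\delta_k/3,\delta_k)$.
\item On $J_k$, $\dot w=-a_2L$ while $w\geq0$. So $w$ loses at most $\delta_k/3$ and stays positive.
\end{itemize}
Hence $|w|\leq1$ on $[k,k+1]$ and $w(k+1)\in[0,1]$. By induction, $r(t)=e^t$ for all $t\geq0$.
\end{proof}

\begin{rem}
System \eqref{eq:ode} has no $C^1$ ISS Lyapunov function. Indeed, suppose that $V$ is $C^1$ and radially unbounded, and that $\langle\nabla V(x),f(x,u)\rangle\leq0$ whenever $|x|\geq\rho(|u|)$, for some $\rho\in\cK$. This inequality passes to $\co\cF_M(x)$ for $|x|\geq\rho(M)$. The system would then be relaxed-bounded, and hence UBEBS by Lemma~\ref{lem:ubebs}. Note also that $f(\cdot,0)$ is locally Lipschitz, so regularity of the unforced dynamics does not restore the implication.
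\end{rem}

\subsection{A polynomial flow with affine jumps}

A jump condition can take the place of the non-Lipschitz terms. Let $\cC=\R^3\times\R$ and
\begin{equation}\label{eq:poly}
\begin{gathered}
\dot r=-r-r^3,\qquad\dot y=-y+u,\qquad\dot z=-qz,\\
q:=y^2+(z-1)^2+(u^2-1)^2(1+r^2-u^2),\\
\cD=\{(r,y,z):r\in\{1,2,\dots\},\ z\geq1\}\times\R,\qquad x^+=(r+\tfrac32,0,1).
\end{gathered}
\end{equation}
The Standing Assumptions clearly hold.

\begin{lem}\label{lem:poly}
System \eqref{eq:poly} is ISS and diverges with finite energy.
\end{lem}

\begin{proof}
Let $|u|\leq M$, and write $|x|_1=|r|+|y|+|z|$. We have $q\geq(z-1)^2+(1-u^2)^3$. Hence $q\geq1/3$ if $M\leq1/2$, and for any $M$ we have $q\geq1$ when $|z|\geq2+M^3$. It follows that every flow satisfies
\[
|x(t)|_1\leq e^{-t/3}|x(0)|_1+\kappa_0(M),\qquad\kappa_0(M):=5M+M^3 .
\]
At a jump, $|x^+|_1=r+5/2\leq4r$.

Every jump except possibly the first occurs at $r<M$. To see this, note that the preceding flow starts with $z=1$ and $r\notin\N$, so it has positive duration. If it ended with $r\geq M$, then $r\geq|u|$ almost everywhere on it. By \eqref{eq:pos}, $q\geq y^2+(u^2-1)^2>0$ almost everywhere. The flow would end with $z<1$, outside $\cD$.

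So $|x(t,j)|_1\leq4M+\kappa_0(M)$ for $j\geq2$. Combining this with the flow and jump bounds for $j\leq1$ gives ISS:
\[
|x(t,j)|_1\leq4e^{(1-t-j)/3}|x_0|_1+5\kappa_0(M).
\]

Now fix $\gamma\in\cK$ and an integer $k\geq1$. From $\xi_k:=(k+\frac12,0,1)$, the coordinate $r$ reaches $k$ at a time $\tau_k\leq k^{-3}$ that does not depend on the input. At $x=(k,0,1)$ and $u=k+2$ we have $q<0$. So for small $\delta_k\in(0,\tau_k)$, the input $k+2$ applied on $[\tau_k-\delta_k,\tau_k]$ from $(y,z)=(0,1)$ gives $z(\tau_k)>1$. Fix such a $\delta_k$ with $\gamma(k+2)\delta_k\leq2^{-k}$. By continuous dependence, the same conclusion holds from $(0,z)$ for all $z$ near $1$.

Fill $[0,\tau_k-\delta_k]$ with doublets of height $1$ and equal duration $p$. There $|y|\leq p$ and $\dot z=-(y^2+(z-1)^2)z$. At the end $y=0$, and $z\to1$ as $p\to0$ by Gronwall's inequality. For small $p$ the solution therefore reaches $\cD$ at time $\tau_k$, and it jumps to $\xi_{k+1}$ with $u=0$. Concatenating these steps gives an unbounded solution from $\xi_1$ with energy at most $\sum_k(\gamma(1)k^{-3}+2^{-k})<\infty$.
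\end{proof}

\subsection{A constrained integrator}

Let $\cU\subset\R^m$ be closed, unbounded and nonconvex, with $0\in\cU$. Since it is closed, it contains points $u_1,u_2$ whose midpoint $\bar u$ is not in $\cU$. Choose $v_k\in\cU$ with $|v_k|\geq k$. For integers $k,i\geq1$, choose a continuous piecewise affine function $g_{k,i}:[0,2^{-k}]\to\R^m$ such that
\begin{equation}\label{eq:track}
\tfrac12\,4^{-i}\leq|g_{k,i}(s)-s\bar u|\leq\tfrac32\,4^{-i}.
\end{equation}
We require its derivative to equal $v_k$ on an initial interval of length in $(0,4^{-i}]$, and to lie in $\{u_1,u_2\}$ afterwards. To obtain such a function, start at a point of norm $4^{-i}$, make the initial interval short enough, and then alternate $u_1$ and $u_2$ fast enough. Put also $g_{k,\infty}(s):=s\bar u$.

\emph{Gate $k$} is the union of the \emph{tracks} $\{(k+s,g_{k,i}(s)):0\leq s\leq2^{-k}\}$ over $1\leq i\leq\infty$. It is compact. So are its entrance $P_k$, where $s=0$, and its exit $Q_k$, where $s=2^{-k}$. Let $\cC_0$ be the union of all gates. With $x=(r,y)\in\R^{1+m}$, define
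\begin{equation}\label{eq:int}
\cC=\cC_0\times\cU,\quad\cF(x,u)=\{(1,u)\},\quad\cD=\R^{1+m}\times\cU,\quad
\cG(x,u)=\begin{cases}\{0\}\cup P_{k+1},&x\in Q_k,\\ \{0\},&x\notin\bigcup_kQ_k.\end{cases}
\end{equation}
Only finitely many gates meet any bounded set, so the Standing Assumptions hold.

\begin{lem}\label{lem:int}
System \eqref{eq:int} is ISS and diverges with finite energy.
\end{lem}

\begin{proof}
The ranges in \eqref{eq:track} are pairwise disjoint. By continuity of $|y-(r-k)\bar u|$, a flow of positive duration stays on one track of one gate. That track cannot have $i=\infty$, since $\bar u\notin\cU$. A flow from $P_k$ to $Q_k$ therefore uses $u=v_k$ on a set of positive measure.

Let $|u|\leq M$. From outside $\cC_0$ the state can only jump to the origin, where it stays. Consider a solution that starts in gate $k_0\leq|x_0|$, before it jumps to the origin. It enters each later gate through the entrance, so it visits only gates $k\leq\max\{k_0,M\}+1$. On gate $k$ we have $|x|\leq ck$, with $c:=2+|\bar u|$. If $M\leq k_0$, then $t+j\leq2$ and $|x|\leq2c|x_0|$. If $M>k_0$, then $|x|\leq2cM$. Hence every solution satisfies
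\[
|x(t,j)|\leq2c\,e^{2-t-j}|x_0|+2cM .
\]

Given $\gamma\in\cK$, choose $i_k$ with $\gamma(|v_k|)4^{-i_k}\leq2^{-k}$. Start from a fixed point of $Q_1$ and follow track $i_k$ of each gate $k\geq2$, with $u=0$ at jumps. This solution is unbounded, and its energy is at most $\sum_k2^{-k}\big(\gamma(|u_1|)+\gamma(|u_2|)+1\big)<\infty$.
\end{proof}

\section{Proof for the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
ISS implies 0-UGAS, so by Lemma~\ref{lem:LR} it suffices to prove UBEBS. If $\cU$ is bounded, this follows directly from \eqref{eq:iss} with $M=\max_{u\in\cU}|u|$. If $n=1$, every nonzero point of $\co\cF_M(x)$ has the sign of some point of $\cF_M(x)$, so \eqref{eq:dir} holds with $M'=M$. In this case and in all remaining ones, $\cH$ is relaxed-bounded by Lemma~\ref{lem:rb}, and hence UBEBS by Lemma~\ref{lem:ubebs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
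The required systems are \eqref{eq:ode}, \eqref{eq:poly} and \eqref{eq:int}, by Lemmas~\ref{lem:ode}, \ref{lem:poly} and \ref{lem:int}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The ``if'' statements follow from Theorem~\ref{thm:pos}. For c), note that $\cF_M(x)$ is convex when $\cU$ is, so \eqref{eq:dir} holds.

For the converses, append equations $\dot x_i=-x_i$ to \eqref{eq:ode}. This gives a differential equation that is ISS and not iISS in each dimension $n\geq3$ and for each non-Osgood modulus. It proves b), and a) for $n\geq3$. System \eqref{eq:int} with $\cU=\mathbb Z$ proves the first part of a) for $n=2$. The same system with general $\cU$ proves c).
\end{proof}

\section{Discussion and Conclusion}\label{sec:concl}

Under the Standing Assumptions, iISS is not a weakening of ISS. The implication can fail through the flow set from dimension two on. With an unconstrained single-valued flow, it can fail through jumps or through a non-Osgood modulus from dimension three on. None of these dimensions can be lowered. By Lemmas~\ref{lem:ubebs} and \ref{lem:LR}, every failure has the same cause: some relaxed system with bounded inputs has an unbounded reachable set from a compact set, although the original system does not. For hybrid or non-Lipschitz models, an ISS estimate obtained from trajectories should therefore not be used as an integral estimate without a further argument, such as Theorem~\ref{thm:pos}.

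Two questions are not settled here. System \eqref{eq:poly} can be destabilized because a relaxed flow reaches the jump set at its edge, which suggests looking for transversality conditions on $\cC$ and $\cD$ that restore the implication in all dimensions. Also, the gain in Lemma~\ref{lem:ubebs} is obtained by compactness, and explicit bounds for it in terms of the ISS estimate and the modulus would be useful.

\end{document}
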